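# Flattening the Logic of Ordinary Discourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many theories of the indicative conditional let *if* join only conditional-free sentences. W. S. Cooper's three-valued *Logic of Ordinary Discourse* (OL) allows conditionals to be combined and nested freely. Nevertheless, each of its formulas is equivalent to a single conditional whose antecedent and consequent use only $\neg,\land,\lor$. We ask how long this flat conditional must be. For every fixed bound $d$ on the nesting of antecedents, we prove that the worst case over formulas of size $n$ is $\Theta(n\log^d n)$. More generally, for fixed $d>e\ge1$, lowering the nesting from $d$ to $e$ requires size $\Theta(n\log^{d-e}n)$ in the worst case. The lower bounds come from applying Khrapchenko's method at many scales at once. With no bound on nesting, we place the worst case between $\Omega(n^2)$ and $O(n^{\log_2 6})$, and leave its exact order open. For each fixed $d$ we also treat the fragments over Cooper's primitive connectives that include the conditional, and determine the cost of translating OL and its structural companion into the language of the logic $\mathcal J3$ expanded with Cooper's conditional.

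## 1 Introduction

Theories of conditionals often restrict their syntax. Adams' probabilistic logic [1], for instance, deals with conditionals $\alpha\to\beta$ in which $\alpha$ and $\beta$ are *factual*, that is, free of conditionals. Cooper's *Logic of Ordinary Discourse* [5], or OL, makes no such restriction. Its variables are true ($1$) or false ($0$), a conditional with a false antecedent receives a gap value $u$, and arbitrary compounds are evaluated by the tables of Figure 1. Hilbert calculi for OL, and an algebraic semantics for its structural companion sOL, have been given by Greati, Marcelino and Rivieccio [9].

$$
\begin{array}{c|ccc}\land&0&u&1\\\hline 0&0&0&0\\ u&0&u&1\\ 1&0&1&1\end{array}
\qquad
\begin{array}{c|ccc}\lor&0&u&1\\\hline 0&0&0&1\\ u&0&u&1\\ 1&1&1&1\end{array}
\qquad
\begin{array}{c|ccc}\to&0&u&1\\\hline 0&u&u&u\\ u&0&u&1\\ 1&0&u&1\end{array}
\qquad
\begin{array}{c|c}&\neg\\\hline 0&1\\ u&u\\ 1&0\end{array}
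$$

*Figure 1: Cooper's connectives. Rows give the left argument.*

This freedom adds no expressive power, since every formula of OL is equivalent to a *flat* conditional, one whose antecedent and consequent are factual. The reduction is familiar from the algebras of conditional events of Schay [16] and Calabrese [3]. It rests on equivalences such as
$$(\alpha\to\beta)\land(\alpha'\to\beta')\ \equiv\ (\alpha\lor\alpha')\to\big((\neg\alpha\lor\beta)\land(\neg\alpha'\lor\beta')\big).$$
The right-hand side repeats both antecedents. Applied along a chain of flat conditionals, such rules already produce a formula of quadratic size. It is therefore natural to ask whether embedded conditionals make the language more concise, and by how much.

The answer depends on where they are embedded. The *antecedent depth* of a formula is the largest number of antecedents in which one occurrence of a variable lies. Thus $p\to(q\to r)$ and $(p\to q)\lor(q\to r)$ have depth $1$, while $(p\to q)\to r$ has depth $2$. Our main result is that each level of antecedent depth is worth exactly one logarithmic factor. For fixed $d$, formulas of size $n$ and depth at most $d$ have flat equivalents of size $O(n\log^d n)$, and some of them have none smaller than a constant multiple of this. In particular, for compounds of flat conditionals the optimal bound is $\Theta(n\log n)$.

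We know of no earlier study of this question. Work on these connectives has concerned axiomatization [9], definability [4] and probabilistic inference [7]. The closest results on size come from Boolean complexity. By the balancing arguments of Spira [17] and Pratt [15], passing from one complete finite set of Boolean connectives to another has polynomial cost. By Khrapchenko's theorem [12], eliminating the biconditional can have quadratic cost. (See [2] for the corresponding question in modal logic.) Balancing also gives a polynomial bound for OL. To reach the optimal bound we combine it with the observation that a gap inside a formula can be filled by a classical value which is cheap to compute.

For the lower bound we use the form of Khrapchenko's argument given by Karchmer and Wigderson [11]. Probabilistic versions of that argument appear in [8, 14], and bounds of order $n\log n$ for a threshold function go back to Hansel [10] and Krichevskii [13]. Our additional step is to run the argument for many distributions at once, and to show that different distributions must use almost disjoint sets of variable occurrences.

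After the preliminaries of Section 2, we prove the tight bounds for fixed depth, and the resulting hierarchy, in Section 3 (Theorems 8 and 9). In Section 4 we show that unrestricted nesting can save a quadratic amount, and that a polynomial saving requires logarithmic depth. We also examine the fragments of OL, and measure the cost of the definitional equivalence, established in [9], between sOL and an expansion of $\mathcal J3$. Section 5 lists what remains open.

## 2 Logical preliminaries

Unless otherwise stated, formulas are built from variables by $\neg,\land,\lor,\to$. A *valuation* is a homomorphism into the algebra on $\{0,u,1\}$ of Figure 1, and it is *bivalent* if it sends every variable to $0$ or $1$. The *designated* values are $u$ and $1$. Consequence in OL is preservation of designation under bivalent valuations, and consequence in sOL is preservation under all valuations. Until Theorem 13 we work in OL.

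We use two features of the tables repeatedly. The value $u$ is neutral for both $\land$ and $\lor$. The value of $x\to y$ is $y$ if $x$ is designated and $u$ otherwise, so an antecedent matters only through whether it is designated.

Two formulas are *equivalent* if they have the same value under every bivalent valuation. They are *interderivable* if they are designated under the same bivalent valuations. The *size* $|\varphi|$ is the number of occurrences of variables in $\varphi$. Once double negations are cancelled, this is within a constant factor of the number of symbols. Logarithms are to base $2$.

**Definition 1.** The *antecedent depth*, or simply *depth*, is given by $\mathrm{ad}(p)=0$, $\mathrm{ad}(\neg\varphi)=\mathrm{ad}(\varphi)$, and
$$\mathrm{ad}(\varphi\land\psi)=\mathrm{ad}(\varphi\lor\psi)=\max\{\mathrm{ad}(\varphi),\mathrm{ad}(\psi)\},\qquad \mathrm{ad}(\varphi\to\psi)=\max\{\mathrm{ad}(\varphi)+1,\mathrm{ad}(\psi)\}.$$

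The factual formulas are those of depth $0$. They behave classically under bivalent valuations.

**Definition 2.** Let $\mathrm{flat}(\varphi)$ be the least size of a flat conditional equivalent to $\varphi$, and let $\mathrm{fact}(\varphi)$ be the least size of a factual formula interderivable with $\varphi$. For $d\in\mathbb N\cup\{\infty\}$, put
$$F_d(n)=\max\{\mathrm{flat}(\varphi):|\varphi|\le n,\ \mathrm{ad}(\varphi)\le d\}.$$

A flat conditional $\alpha\to\beta$ is interderivable with $\neg\alpha\lor\beta$, so $\mathrm{fact}(\varphi)\le\mathrm{flat}(\varphi)$. We prove upper bounds for $\mathrm{flat}$ and lower bounds for $\mathrm{fact}$, so our estimates hold for both notions. A conjunction of $n$ distinct variables shows that $F_d(n)\ge n$.

A *Boolean formula* is a factual formula in which the constants $0,1$ may also occur, with size $0$. Simplification either removes the constants without increasing the size, or reduces the formula to a constant, which can be replaced by $p\land\neg p$ or $p\lor\neg p$. Hence, if $\varphi$ is equivalent to $\alpha\to\beta$ with $\alpha,\beta$ Boolean, then $\mathrm{flat}(\varphi)\le|\alpha|+|\beta|+4$.

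The only result we use without proof is Khrapchenko's theorem [12], needed in Section 4: *a Boolean formula expressing the parity of $k$ variables, or its negation, has size at least $k^2$.*

## 3 Flattening at bounded antecedent depth

### 3.1 The upper bound

We first deal with the part of a formula that lies outside all antecedents.

**Definition 3.** A *layer* is a formula in which no variable occurs twice and every antecedent is a variable. These antecedents are its *guards*, and its other variables are its *leaves*. A *sublayer* is a subformula other than a guard.

Every formula $\varphi$ arises from a layer $\lambda$ by substituting variables for the leaves and a formula $\chi_g$ for each guard $g$. We call the $\chi_g$ the *outermost antecedents* of $\varphi$. The value of $\varphi$ is the value of $\lambda$ when each leaf gets the value of its variable, and $g$ gets $1$ or $0$ according to whether $\chi_g$ is designated.

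For a layer $\lambda$, define a Boolean formula $D(\lambda)$ by putting $D(q)=1$ for a leaf $q$, and
$$D(\neg\lambda)=D(\lambda),\qquad D(\lambda\land\mu)=D(\lambda\lor\mu)=D(\lambda)\lor D(\mu),\qquad D(g\to\lambda)=g\land D(\lambda).$$
Then $D(\lambda)$ is true exactly when $\lambda\ne u$. It contains each guard once and contains no leaf.

It remains to compute the value of $\lambda$ when that value is not $u$. The next lemma lets us cut a layer in two and pass only a classical value across the cut. If $\kappa$ has a distinguished leaf, we write $\kappa[\theta]$ for the result of putting the formula or value $\theta$ in its place.

**Lemma 1.** *Let $\kappa$ be a layer with a distinguished leaf $q$. There is a Boolean formula $E$, containing no leaf and each guard of $\kappa$ at most once, such that under every bivalent valuation either $\kappa[u]=u$ or $\kappa[E]=\kappa[u]$.*

*Proof.* We use induction on the distance from $q$ to the root. If $\kappa=q$, take $E=0$. Otherwise let $\theta$ be the smallest sublayer properly containing $q$, and write $\kappa=\kappa'[\theta]$, where $\kappa'$ has a fresh distinguished leaf. Let $E'$ be the formula obtained for $\kappa'$, and put
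$$E=\begin{cases}\neg E'&\text{if }\theta=\neg q,\\ D(\mu)\lor E'&\text{if }\theta=q\land\mu\text{ or }\theta=\mu\land q,\\ \neg D(\mu)\land E'&\text{if }\theta=q\lor\mu\text{ or }\theta=\mu\lor q,\\ E'&\text{if }\theta=g\to q.\end{cases}$$
The guards of $\mu$ do not occur in $\kappa'$, so no guard is repeated.

Fix a bivalent valuation. If $\mu\ne u$ in the second or third case, or $g=0$ in the fourth, then $\theta[E]=\theta[u]$, and so $\kappa[E]=\kappa[u]$. In all other situations $\theta[u]=u$ and $\theta[E]=E'$, and the induction hypothesis applies. ∎

**Lemma 2.** *Let the guards $g$ of a layer $\lambda$ carry positive weights $w(g)$ with sum at most $W$. There is a Boolean formula $V(\lambda)$ in the variables of $\lambda$ such that:*

1. *$V(\lambda)=\lambda$ under every bivalent valuation for which $\lambda\ne u$;*
2. *each leaf occurs in $V(\lambda)$ at most once;*
3. *each guard $g$ occurs in $V(\lambda)$ at most $3+3\log(W/w(g))$ times.*

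*Proof.* We use induction on the number of guards. If there are none, take $V(\lambda)=\lambda$. Otherwise we may assume that $W$ is the total weight. Let the weight of a sublayer be the sum of the weights of its guards, and choose a minimal sublayer $\theta$ of weight greater than $W/2$. It is neither a leaf nor a negation, so it has one of the forms
$$\theta_1\land\theta_2,\qquad\theta_1\lor\theta_2,\qquad g_0\to\theta_1.$$
Write $\lambda=\kappa[\theta]$, where $\kappa$ has a fresh distinguished leaf $q$. The layers $\kappa$ and $\theta_i$ have weight at most $W/2$, and hence have fewer guards than $\lambda$. Apply the induction hypothesis to each of them with the bound $W/2$.

In the three cases respectively, let $U$ be
$$\bigwedge_{i=1,2}\big(V(\theta_i)\lor\neg D(\theta_i)\big),\qquad\bigvee_{i=1,2}\big(V(\theta_i)\land D(\theta_i)\big),\qquad V(\theta_1).$$
Then $U=\theta$ whenever $\theta\ne u$. Take $E$ from Lemma 1, put
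$$Z=(D(\theta)\land U)\lor(\neg D(\theta)\land E),$$
and let $V(\lambda)$ be the result of substituting $Z$ for $q$ in $V(\kappa)$.

Suppose $\lambda\ne u$. If $\theta\ne u$, then $Z=\theta$, so $\kappa[Z]=\lambda$. If $\theta=u$, then $Z=E$ and $\kappa[u]=\lambda\ne u$, so $\kappa[Z]=\lambda$ by Lemma 1. Since $Z$ has a classical value, item 1 for $\kappa$ gives item 1 for $\lambda$.

The leaf $q$ occurs at most once in $V(\kappa)$, so $Z$ is inserted at most once. Item 2 follows, because $E$ and the formulas $D(\cdot)$ contain no leaves. A guard $g$ of $\kappa$ or $\theta_i$ occurs in $V(\kappa)$ or $V(\theta_i)$ at most
$$3+3\log\frac{W}{2w(g)}=3\log\frac{W}{w(g)}$$
times. A guard of $\kappa$ has at most one further occurrence, in $E$. A guard of $\theta_i$ has at most three, in $D(\theta_i)$ and the two copies of $D(\theta)$. Finally, $g_0$ occurs at most twice. This proves item 3. ∎

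**Theorem 3.** *If $|\varphi|=n$ and $\mathrm{ad}(\varphi)\le d$, where $1\le d<\infty$, then*
$$\mathrm{flat}(\varphi)\le n\Big(4+\frac{3\log n}{d}\Big)^{d}+4.$$

*Proof.* Put $M_0(n)=1$ and $M_d(n)=(4+3(\log n)/d)^d$ for $d\ge1$. We show by induction on $d$ that $\varphi$ is equivalent to some $\alpha\to\beta$ with $\alpha,\beta$ Boolean and $|\alpha|+|\beta|\le nM_d(n)$. For $d=0$, take $1\to\varphi$.

Let $d\ge1$, let $\lambda$ be the layer of $\varphi$, and put $n_g=|\chi_g|$. Each $\chi_g$ has depth at most $d-1$, so the induction hypothesis provides a conditional $\alpha_g\to\beta_g$ for it. The Boolean formula $\neg\alpha_g\lor\beta_g$ is true exactly when $\chi_g$ is designated.

Apply Lemma 2 with $w(g)=n_g$ and $W=n$. The conditional $D(\lambda)\to V(\lambda)$ is equivalent to $\lambda$. In it, substitute $\neg\alpha_g\lor\beta_g$ for each guard $g$, and the original variables for the leaves. The result is equivalent to $\varphi$ and has size at most
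$$\Big(n-\sum_g n_g\Big)+\sum_g n_g\Big(4+3\log\frac n{n_g}\Big)M_{d-1}(n_g).$$
The expression $(4+3\log(n/n_g))M_{d-1}(n_g)$ is a product of $d$ positive factors whose sum is at most $4d+3\log n$. By the inequality of arithmetic and geometric means, it is at most $M_d(n)$. The total is therefore at most $nM_d(n)$. ∎

### 3.2 The lower bound

On the values $\{0,1\}$ Cooper's $\land$ is a conjunction. On $\{u,1\}$ it behaves as a disjunction, since it returns $1$ as soon as one argument is $1$. A tree of $\land$'s in which $u$ is turned into $0$ at some height thus computes disjunctions below that height and a conjunction above it. We let further variables choose the height, and show that a factual formula has to pay separately for the different choices.

Fix integers $d,h\ge1$ and put $m=2^h$. Take *control variables* $t$, $f$ and $c_{j,s}$, for $1\le j\le d$ and $0\le s\le h$. Define formulas $G_{j,s}$ with $2^s$ argument places by
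$$
\begin{aligned}
G_{j,0}(\psi)&=(\psi\to t)\lor(c_{j,0}\to f),\\
G_{j,s+1}(\vec\psi,\vec\chi)&=\big(G_{j,s}(\vec\psi)\land G_{j,s}(\vec\chi)\big)\lor(c_{j,s+1}\to f).
\end{aligned}
$$

**Definition 4.** The formula $\Phi_0$ is a single *data variable*. For $1\le j\le d$, the formula $\Phi_j$ is $G_{j,h}$ applied to $m$ copies of $\Phi_{j-1}$. The copies share their control variables and have pairwise disjoint sets of data variables.

Thus $\Phi_j$ has depth $j$ and has $m^j$ data variables. Since $|\Phi_j|=m|\Phi_{j-1}|+m+2(2m-1)$, we have
$$|\Phi_d|\le m^d+5(m+\dots+m^d)\le 11m^d.\tag{1}$$

A *scale* is a vector $\mathbf s=(s_1,\dots,s_d)\in\{0,\dots,h\}^d$. We write $S_j=s_1+\dots+s_j$. A scale fixes the control variables as follows: $t=1$, $f=0$, and $c_{j,s}=1$ exactly when $s=s_j$. It also divides the $m$ argument places of $G_{j,h}$ into consecutive *blocks* of length $2^{s_j}$.

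With the controls so fixed, $c_{j,s}\to f$ is $0$ for $s=s_j$ and $u$ for all other $s$. It follows that:

- for $s<s_j$, the formula $G_{j,s}$ is $1$ if some argument is designated, and $u$ otherwise;
- for $s=s_j$, it is $1$ if some argument is designated, and $0$ otherwise;
- for $s>s_j$, it is the classical conjunction of its two halves.

So $G_{j,h}$ is $1$ if every block contains a designated argument, and $0$ otherwise.

For a given scale we now define sets $A_j,B_j$ of assignments to the data variables of $\Phi_j$. Let $A_0=\{1\}$ and $B_0=\{0\}$. An $m$-tuple with entries in $A_{j-1}\cup B_{j-1}$ belongs to $A_j$ if every block has exactly one entry in $A_{j-1}$. It belongs to $B_j$ if one block has no entry in $A_{j-1}$ and every other block has exactly one. By induction, $\Phi_j$ is $1$ on $A_j$ and $0$ on $B_j$, so these sets are disjoint.

Let $R_j=R_j(\mathbf s)$ consist of the pairs $(a,b)\in A_j\times B_j$ that differ on exactly one variable, which we call the *pivot* of the pair. A *$j$-cell* is the set of data variables of one of the $m^{d-j}$ copies of $\Phi_j$ in $\Phi_d$.

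**Lemma 4.** *Fix a scale and let $1\le j\le d$.*

1. *Each $a\in A_j$ belongs to exactly $m^j2^{-S_j}$ pairs of $R_j$, and each $b\in B_j$ to exactly $2^{S_j}$.*
2. *Let $(a,b)$ be uniformly distributed on $R_d$, and let $C$ be the $j$-cell containing its pivot. Then $C$ is uniformly distributed. Conditionally on $C$ and on the values outside $C$, the restriction of $(a,b)$ to $C$ is uniformly distributed on $R_j$.*

*Proof.* If $(a,b)\in R_j$, the tuples $a$ and $b$ differ at a single position $k$. As $a$ has one more entry in $A_{j-1}$ than $b$ has, $(a_k,b_k)\in R_{j-1}$. A member of $R_j$ is therefore specified by a position $k$, a pair in $R_{j-1}$, and the remaining $m-1$ entries. Of these remaining entries, none in the block of $k$ and exactly one in every other block must lie in $A_{j-1}$, and the rest must lie in $B_{j-1}$.

The number of choices for the remaining entries depends neither on $k$ nor on the pair. So for a uniform member of $R_j$ the position $k$ is uniform, and, given $k$ and the remaining entries, the pair is uniform on $R_{j-1}$. Applying this from level $d$ downwards gives item 2.

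Given $a\in A_j$, the position $k$ may be any of the $m2^{-s_j}$ positions with $a_k\in A_{j-1}$. Given $b\in B_j$, it may be any of the $2^{s_j}$ positions of the exceptional block. Item 1 follows by induction. ∎

The next lemma is the standard link between formulas and communication [11].

**Lemma 5.** *Let $\alpha$ be factual. To each pair $(a,b)$ of bivalent valuations with $a(\alpha)=1$ and $b(\alpha)=0$ one can assign an occurrence $\ell(a,b)$ of a variable in $\alpha$, so that:*

1. *$a$ and $b$ differ on the variable at $\ell(a,b)$;*
2. *if $\ell(a,b)=\ell(a',b')$, then $\ell(a,b')=\ell(a,b)$.*

*Proof.* Push the negations down to the variables, and descend from the root. At a disjunction, move to the first disjunct true under $a$. At a conjunction, move to the first conjunct false under $b$. Each subformula visited is true under $a$ and false under $b$, so the occurrence reached satisfies item 1. Each move depends on only one of the two valuations. Hence, if $(a,b)$ and $(a',b')$ follow the same path, so does $(a,b')$. ∎

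Let $\alpha$ be a factual formula interderivable with $\Phi_d$, and fix such a map $\ell$. We extend both members of a pair in $R_d(\mathbf s)$ to bivalent valuations, by setting the controls according to $\mathbf s$ and all remaining variables to $0$. Then $\ell(a,b)$ is an occurrence of the pivot. Note that $\ell(a,b')$ is defined even when $a$ and $b'$ come from different scales.

**Lemma 6.** *Let $\mathbf s,\mathbf s'$ be scales. If $(a,b)\in R_d(\mathbf s)$ and $(a',b')\in R_d(\mathbf s')$ are chosen uniformly and independently, then*
$$\Pr[\ell(a,b)=\ell(a',b')]\le m^{-d}\,2^{-\max_j|S_j-S'_j|}.$$

*Proof.* Fix $j$, and let $C,C'$ be the $j$-cells of the two pivots. If $\ell(a,b)=\ell(a',b')$, then by Lemma 5 both pivots equal the variable at $\ell(a,b')$. In particular $C=C'$, an event of probability $m^{j-d}$ by Lemma 4.

Condition on a common value of $C$ and $C'$, on $a$, and on $b'$. This fixes $\ell(a,b')$. By Lemma 4, the pivot of $(a,b)$ is now uniform on a set of $m^j2^{-S_j}$ variables, and the pivot of $(a',b')$ is uniform on a set of $2^{S'_j}$ variables. The two pivots remain independent, since the conditioning is a conjunction of one condition on each pair. Hence
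$$\Pr[\ell(a,b)=\ell(a',b')]\le m^{j-d}\cdot\frac1{m^j2^{-S_j}}\cdot\frac1{2^{S'_j}}=m^{-d}\,2^{S_j-S'_j}.$$
Exchanging the two pairs gives the bound $m^{-d}2^{S'_j-S_j}$. Take the least of these bounds over all $j$. ∎

**Theorem 7.** *For all $d,h\ge1$, with $m=2^h$,*
$$\mathrm{fact}(\Phi_d)\ge m^d\Big(\frac{h+1}{4d}\Big)^d.$$

*Proof.* Let $\alpha$ be as above. Choose a scale uniformly, and then a uniform pair $(a,b)$ for that scale. The random occurrence $\ell(a,b)$ takes at most $|\alpha|$ values. By the Cauchy–Schwarz inequality, two independent samples of it coincide with probability at least $1/|\alpha|$.

We bound the same probability from above by Lemma 6. The maximum of the numbers $|S_j-S'_j|$ is at least their mean, and the map $\mathbf s'\mapsto(S'_1,\dots,S'_d)$ is injective. So for each $\mathbf s$,
$$\sum_{\mathbf s'}2^{-\max_j|S_j-S'_j|}\le\Big(\sum_{k\in\mathbb Z}2^{-|k|/d}\Big)^d\le\Big(\frac2{1-2^{-1/d}}\Big)^d\le(4d)^d.$$
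The last step uses $1-2^{-x}\ge x/2$ for $0\le x\le1$. As there are $(h+1)^d$ scales, we obtain
$$\frac1{|\alpha|}\le\frac{(4d)^d}{m^d(h+1)^d}.\qquad∎$$

*Remark 1.* For $\mathbf s=\mathbf s'$, Lemma 6 is Khrapchenko's argument, and gives only $|\alpha|\ge m^d$. No single scale can give more, because with the controls fixed $\Phi_d$ is expressed by a factual formula containing each data variable once. The logarithmic factors come from comparing different scales.

### 3.3 The hierarchy

**Theorem 8.** *For every fixed integer $d\ge0$,*
$$F_d(n)=\Theta(n\log^d n).$$
*The lower bound is attained by negation-free formulas, and holds also with $\mathrm{fact}$ in place of $\mathrm{flat}$.*

*Proof.* The case $d=0$ is immediate. For $d\ge1$, the upper bound is Theorem 3. For large $n$, take the greatest $h$ with $11\cdot2^{hd}\le n$. Then $|\Phi_d|\le n$ by (1), while $m^d>n/(11\cdot2^d)$ and $h+1>\log(n/11)/d$. Apply Theorem 7. ∎

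The formula $\Phi_1$ is built by $\land$ and $\lor$ from conditionals between variables. So the factor $\log n$ is already unavoidable for such compounds.

**Theorem 9.** *Fix integers $d>e\ge0$.*

1. *Every formula of size at most $n$ and depth at most $d$ is interderivable with a formula of depth at most $e$ and size $O(n\log^{d-e}n)$. If $e\ge1$, the two may be taken equivalent.*
2. *For all large $n$ there is a formula of size at most $n$ and depth $d$ such that every formula of depth at most $e$ interderivable with it has size $\Omega(n\log^{d-e}n)$.*

*Proof.* 1. Fix $k=d-e$. By Theorem 3 there is $K\ge1$ such that $\mathrm{fact}(\varphi)\le K|\varphi|(1+\log|\varphi|)^k$ whenever $\mathrm{ad}(\varphi)\le k$. This is the case $e=0$. We obtain the same size bound for all $e$ by induction. If $\mathrm{ad}(\varphi)\le k+e$ with $e\ge1$, replace each outermost antecedent $\chi_g$ by an interderivable formula of depth at most $e-1$ and size at most $K|\chi_g|(1+\log|\varphi|)^k$. This preserves the value of $\varphi$ and gives the required depth and size.

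2. Take $\Phi_d$ as in the proof of Theorem 8. Suppose it is interderivable with a formula $\psi$ of depth at most $e$ and size $L$. Then $\mathrm{fact}(\Phi_d)=\mathrm{fact}(\psi)$, so Theorem 8 gives $L(1+\log L)^e=\Omega(n\log^d n)$. Either $L>n^2$ or $\log L\le2\log n$, and the claim follows in both cases. ∎

## 4 Unbounded depth and other signatures

**Unbounded depth.** Égré, Rossi and Sprenger [7, Sec. 3] point out that Cooper's tables make $(p\to q)\lor(q\to p)$ false when $p$ and $q$ have different classical values. The following variant uses one of its arguments only once:
$$X(\varphi,\psi)=\big(\varphi\to((\psi\to t)\lor f)\big)\lor(\psi\to f).$$
Set $t=1$ and $f=0$. Then $X(\varphi,\psi)$ is $1$ if both arguments are designated, $u$ if neither is, and $0$ otherwise. Moreover,
$$|X(\varphi,\psi)|=|\varphi|+2|\psi|+3,\qquad\mathrm{ad}(X(\varphi,\psi))=1+\max\{\mathrm{ad}(\varphi),\mathrm{ad}(\psi)\}.$$
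The upper bound below is a balancing argument in the manner of [15, 17].

**Theorem 10.** *Let $\gamma=\log6<2.585$. Then*
$$n^2/25\le F_\infty(n)\le2n^\gamma+4.$$
*The lower bound holds also for $\mathrm{fact}$, and is witnessed by formulas over $\{\to,\lor\}$.*

*Proof.* Put $\pi_1=p_1$ and $\pi_{k+1}=X(\pi_k,p_{k+1})$, so that $|\pi_k|=5k-4$. When $t=1$ and $f=0$, the designation of $\pi_k$ is the parity of $p_1,\dots,p_k$ or its negation. Khrapchenko's theorem gives $\mathrm{fact}(\pi_k)\ge k^2$. Take $k=\lceil n/5\rceil$.

For the upper bound, allow the constants $0,u,1$ to occur in formulas, with size $0$. We claim that, for $|\varphi|=n$ and each value $z$, there is a Boolean formula $[\varphi=z]$ of size at most $n^\gamma$ that is true exactly when $\varphi$ has value $z$. This suffices, because $\varphi$ is equivalent to $\neg[\varphi=u]\to[\varphi=1]$.

The claim is clear for $n\le1$. For $n\ge2$ we use induction. Write $\varphi=\kappa[\theta]$, where $\theta$ is a minimal subformula of size greater than $n/2$. Its main connective is binary. Call its immediate subformulas $\psi$ and $\chi$, with $|\psi|\ge|\chi|$. The numbers
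$$x=|\psi|/n,\qquad y=|\chi|/n,\qquad r=1-x-y$$
are all at most $1/2$.

Suppose first that $x\le2/5$. We take
$$[\varphi=z]=\bigvee_{v\in\{0,u,1\}}\big([\theta=v]\land[\kappa[v]=z]\big),$$
where the formulas $[\theta=v]$ are built as follows. If $\theta$ is a conjunction, its values $0$ and $u$ are expressed by $[\psi=0]\lor[\chi=0]$ and $[\psi=u]\land[\chi=u]$, and its value $1$ by the failure of both. Disjunction is dual. If $\theta=\psi\to\chi$, its value $u$ is expressed by $[\psi=0]\lor[\chi=u]$, and a classical value $v$ by $\neg[\psi=0]\land[\chi=v]$. The case $\theta=\chi\to\psi$ is symmetric.

Altogether at most four formulas $[\psi=\cdot]$ and four formulas $[\chi=\cdot]$ are used, counting repetitions. The size is thus at most $n^\gamma(3r^\gamma+4x^\gamma+4y^\gamma)$. Since $3(1/2)^{\gamma-1}=1$ and $4(2/5)^{\gamma-1}<0.94$, this is at most $n^\gamma(r+x+y)=n^\gamma$.

Suppose now that $x>2/5$. We distinguish cases on the value of $\psi$ instead of $\theta$. One of its three values makes $\theta$ constant: $0$ if $\psi$ is a conjunct or an antecedent, $1$ if it is a disjunct, and $u$ if it is a consequent. In that case $\chi$ can be deleted. The size is therefore at most $n^\gamma$ times
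$$3x^\gamma+2(1-x)^\gamma+r^\gamma\le3x^\gamma+2(1-x)^\gamma+\tfrac16.$$
The right-hand side is convex in $x$. It is less than $0.99$ at $x=2/5$ and equals $1$ at $x=1/2$, so it is at most $1$ in between. ∎

We can also say how deep the nesting must be before the saving becomes polynomial.

**Theorem 11.** *Let $d:\mathbb N\to\mathbb N$. Then $F_{d(n)}(n)=n^{1+o(1)}$ if and only if $d(n)=o(\log n)$.*

*Proof.* Suppose $d(n)=o(\log n)$. We may assume $d(n)\ge1$. With $x=d(n)/\log n$, Theorem 3 gives
$$n\le F_{d(n)}(n)\le n^{1+x\log(4+3/x)}+4,$$
and $x\log(4+3/x)$ tends to $0$ with $x$.

For the converse, let $\Psi_0$ be a variable, and let $\Psi_{j+1}$ be $X$ applied to two copies of $\Psi_j$ sharing no variables other than $t,f$. Then $\mathrm{ad}(\Psi_j)=j$ and $|\Psi_j|=(5\cdot3^j-3)/2<3^{j+1}$. When $t=1$ and $f=0$, the designation of $\Psi_j$ is the parity of $2^j$ variables or its negation.

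For $n\ge3^{j+1}$, form the conjunction of $\lfloor n/3^{j+1}\rfloor$ such copies of $\Psi_j$. It is designated exactly when every conjunct is. By fixing the other conjuncts and applying Khrapchenko's theorem, we see that an interderivable factual formula contains at least $4^j$ occurrences of the variables private to each conjunct. Hence
$$F_j(n)\ge\frac n6\Big(\frac43\Big)^j.$$
If $d(n)\ge\varepsilon\log n$ for infinitely many $n$, where $0<\varepsilon\le1/2$, take $j=\lfloor\varepsilon\log n\rfloor$. For all large such $n$ we get $F_{d(n)}(n)\ge n^{1+\varepsilon\log(4/3)}/8$. ∎

**Fragments of OL.** For $\Sigma\subseteq\{\neg,\land,\lor,\to\}$, define $F_d^\Sigma$ like $F_d$, with the maximum restricted to formulas over $\Sigma$. The flat equivalents may still use all the connectives. The eight signatures containing $\to$ fall into three classes.

**Theorem 12.** *Let ${\to}\in\Sigma\subseteq\{\neg,\land,\lor,\to\}$.*

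1. *If $\Sigma\subseteq\{\to,\neg\}$ or $\Sigma\subseteq\{\to,\land\}$, then $F^\Sigma_\infty(n)=O(n)$.*
2. *If $\Sigma=\{\to,\lor\}$, then $F_d^\Sigma(n)=O(n)$ for each fixed finite $d$, but $F^\Sigma_\infty(n)=\Omega(n^2)$.*
3. *If $\Sigma$ contains at least two of $\neg,\land,\lor$, then $F_d^\Sigma(n)=\Theta(n\log^d n)$ for each fixed finite $d$, and $F^\Sigma_\infty(n)=\Omega(n^2)$.*

*Proof.* 1. A layer $\lambda$ over $\{\to,\neg\}$ has a single leaf $q$, and either $q$ or $\neg q$ serves as $V(\lambda)$. No variable is then repeated in $D(\lambda)\to V(\lambda)$, so the recursion of Theorem 3 gives $\mathrm{flat}(\varphi)\le|\varphi|+4$.

For $\varphi$ over $\{\to,\land\}$, let $\varphi^*$ result from replacing $\to$ throughout by material implication, written with $\neg$ and $\lor$. By induction, $\varphi^*$ is true exactly when $\varphi$ is designated. Let $\alpha$ be $D(\lambda)$, for the layer $\lambda$ of $\varphi$, with $\chi_g^*$ substituted for each guard $g$. Then $\alpha\to\varphi^*$ is equivalent to $\varphi$ and has size at most $2|\varphi|$.

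2. In a layer $\lambda$ over $\{\to,\lor\}$, replace every $\to$ by $\land$. The result is true exactly when $\lambda=1$, so it serves as $V(\lambda)$. Each guard then occurs twice in $D(\lambda)\to V(\lambda)$, and the same recursion gives $F_d^\Sigma(n)\le2^dn+4$. The lower bound is in Theorem 10.

3. In the presence of $\neg$, the De Morgan laws define each of $\land,\lor$ from the other without changing size or depth. So the witnesses of Theorems 8 and 10 can be written over $\Sigma$. ∎

**The lattice connectives.** Let $\sqcap$ and $\sqcup$ be minimum and maximum for the order $0<u<1$. Let $x\supset y$ be $1$ if $x=0$, and $y$ otherwise. These connectives of $\mathcal J3$ are definable from Cooper's, and this underlies the definitional equivalence of [9, Sec. 4].

Call a formula over $\{\neg,\sqcap,\sqcup,\supset,\to,0,1\}$ a *$\mathcal J$-formula*. This language includes that of the logic CC/TT of [6], which pairs Cooper's conditional with $\neg,\sqcap,\sqcup$. We put no restriction on the nesting of $\mathcal J$-formulas.

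**Theorem 13.** *Fix an integer $d\ge0$. Over formulas $\varphi$ of size at most $n$ and depth at most $d$, the worst-case size of a smallest $\mathcal J$-formula with the same values as $\varphi$ is:*

1. *$\Theta(n\log^d n)$, if the values must agree under bivalent valuations, as in OL;*
2. *$\Theta(n\log^{d+1}n)$, if they must agree under all valuations, as in sOL.*

*The lower bounds hold even if only designation has to agree.*

*Proof.* To each $\mathcal J$-formula $\theta$ we assign Boolean formulas $N\theta$ and $T\theta$, both of size $|\theta|$. Under bivalent valuations they express $\theta\ne0$ and $\theta=1$ respectively. Both maps fix variables and constants, and send $\sqcap,\sqcup$ to $\land,\lor$. The remaining clauses are
$$N\neg\theta=\neg T\theta,\qquad T\neg\theta=\neg N\theta,\qquad N(\theta\to\eta)=N(\theta\supset\eta)=\neg N\theta\lor N\eta,$$
$$T(\theta\to\eta)=N\theta\land T\eta,\qquad T(\theta\supset\eta)=\neg N\theta\lor T\eta.$$

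1. The map $N$ transfers the lower bound of Theorem 8. For the upper bound, write $\sqcap,\sqcup$ for $\land,\lor$ in a flat equivalent of $\varphi$.

2. Replace each variable $p$ of $\varphi$ by $p'\to p''$, with $p',p''$ fresh. The result has size at most $2n$ and depth at most $d+1$. Translate it by item 1, and then substitute
$$p':=(p\supset0)\sqcup(\neg p\supset0),\qquad p'':=\neg p\supset0,$$
replacing any other variable by $0$. Under every valuation these two formulas take classical values, and $p'\to p''$ takes the value of $p$. This gives the upper bound.

For the lower bound, take $\Phi_{d+1}$ of size at most $n$, as in the proof of Theorem 8. Replace each of the conditionals $x\to t$, for $x$ a data variable, and each of the conditionals $c_{1,s}\to f$, by its own fresh variable. The copies of $\Phi_1$ become conditional-free, so the resulting formula $\varphi$ has depth $d$.

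Suppose a $\mathcal J$-formula $\theta$ is designated under exactly the same valuations as $\varphi$. Substituting the conditionals back gives a $\mathcal J$-formula of size at most $2|\theta|$ that is designated exactly when $\Phi_{d+1}$ is. Applying $N$ and removing constants, we get
$$2|\theta|+2\ge\mathrm{fact}(\Phi_{d+1})=\Omega(n\log^{d+1}n).\qquad∎$$

*Remark 2.* Under bivalent valuations, a $\mathcal J$-formula $\theta$ has the same value as $(T\theta\lor\neg N\theta)\to T\theta$, which has size $3|\theta|$. Thus, when Cooper's conditional is paired with the lattice connectives, nesting saves at most a constant factor. The savings in OL depend on the way its conjunction and disjunction treat gaps.

## 5 Future work

The cost of flattening is now known, up to a constant factor, at every fixed antecedent depth. The following questions remain.

1. We have not determined the order of $F_\infty(n)$. Theorem 10 leaves its exponent between $2$ and $\log6$. We do not know whether $O(n^2)$ suffices, even over $\{\to,\lor\}$.

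2. When $d$ grows with $n$, our bounds separate. For $d$ at most a small multiple of $\log n$, and up to factors $2^{O(d)}$, Theorems 7 and 3 place $F_d(n)/n$ between $((\log n)/d^2)^d$ and $((\log n)/d)^d$.

3. Our lower bounds concern factual formulas over Cooper's own $\neg,\land,\lor$. If a classical biconditional is added as a primitive, Lemma 5 no longer applies, and the quadratic example of Theorem 10 disappears. It would be interesting to know whether the hierarchy of Theorem 9 survives.

4. The analytic calculi of [9] confine derivations to subformulas and their negations, and flattening changes the available subformulas. One may ask whether antecedent depth also gives rise to a hierarchy for the size of analytic proofs.
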